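# The Price of Confidence in Gradient Generalization Bounds for Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Lei bounded the gap between population and empirical gradients, with probability $1-\delta$, by a sampling error plus a stability parameter times $\log n\log(1/\delta)$. The factor $\log n$ has since been removed, and $\log(1/\delta)$ is known to be necessary for general stable algorithms. We ask how much further the bound can be improved on smooth convex problems. Consider empirical risk minimization with a smooth, strongly convex objective, a Lipschitz data term and condition number $\kappa$. We prove matching lower and upper bounds in which the factor is $\sqrt{1+\log(1/\delta)/\log n}$. They match whenever $\kappa\log(1/\delta)\le n$, which is the range where the earlier bounds are nontrivial. In this range, a polynomially small failure probability changes the stability term only by a constant factor. Early stopping behaves differently. For the last iterate of constant-step stochastic gradient descent on convex, smooth, Lipschitz losses, run for at least order $\log n$ passes, the worst-case factor lies between $\sqrt{\log(1/\delta)}$ and $\sqrt{\log n\log(1/\delta)}$. This holds for $\log(1/\delta)\le\sqrt n$, until the gap reaches its trivial bound.

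*Keywords:* Learning Theory, Algorithmic Stability, Lower Bounds, Empirical Risk Minimization, Stochastic Gradient Descent

## 1. Introduction

A first-order method makes the gradient of the empirical risk $F_S$ small, whereas the statistical goal concerns the population risk $F$. We call the difference $\Gamma_S(\mathbf w)=\nabla F(\mathbf w)-\nabla F_S(\mathbf w)$ the *gradient gap*. Algorithmic stability controls it with no dependence on the dimension.

Suppose the gradients at the output $A(S)$ are bounded by $G$, and that replacing the $i$-th of the $n$ training examples changes them by at most $\beta_i$. Let $\beta$ be the root mean square of the $\beta_i$, and write $p=\log(1/\delta)$. Fan and Lei [5] proved that, with probability at least $1-\delta$,
$$\|\Gamma_S(A(S))\|\lesssim G\sqrt{p/n}+\beta p\log n. \tag{1.1}$$
They applied their analysis to stochastic gradient descent (SGD) on convex and strongly convex problems, and asked whether $\log n$ is needed. Nguyen-Cung and Nguyen [16] showed that it is not:
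$$\|\Gamma_S(A(S))\|\lesssim G\sqrt{p/n}+\beta p. \tag{1.2}$$
Examples with bounded losses [4, 16] show that stability alone cannot give a smaller term than $\beta p$. These examples use specially designed algorithms, and they leave three questions open.

- Does the gradient gap of empirical risk minimization (ERM) or SGD on a smooth convex problem ever need the term $\beta p$? In function values a linear loss already attains such a term, but the gradient gap of a linear loss is only a sampling error.
- For strongly convex problems, [5, Corollary 13] gives a single bound for the gaps in function values and in gradients, both centered at the population minimizer. Do the two really have the same tail?
- ERM with regularization parameter $\lambda$ and SGD with total step size $1/\lambda$ have stability parameters of the same order. Are their worst-case gradient gaps also of the same order?

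Our contributions are the following.

- We construct a ridge-regularized convex, smooth, Lipschitz problem on which ERM has gradient gap $\gtrsim\min\{G,\beta\sqrt{1+p/\log\kappa}\}$ with probability larger than $\delta$. Here $\kappa\le n$ is the condition number.
- We show that this cannot be improved. If $\kappa p\le n$, the worst-case gradient gap of smooth, strongly convex ERM has order
$$G\sqrt{p/n}+\beta\sqrt{1+p/\log n}.$$
If also $\kappa\ge\log^3n$, we determine the order of the centered gap as well.
- For the last iterate of SGD with at least order $\log n$ passes, we prove a lower bound of order $\min\{G,\beta\sqrt p\}$. For $p\le\sqrt n$ we also prove an upper bound with stability term $\beta\sqrt{p\log n}$. The lower bound separates SGD from ERM.

Section 2 discusses earlier work. Sections 3 and 4 state the results for ERM and SGD, and Sections 5 and 6 prove them. Section 7 concludes, and the Appendix collects probabilistic tools.

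## 2. Related Work

### 2.1. Upper Bounds from Stability

Uniform stability was introduced in [1], which also established it for regularized ERM. It was established for SGD in [8]. Nearly optimal high-probability bounds were found in [7, 2], and fast rates in [11]. Stability in gradients was studied in expectation in [12] and with high probability in [5]. The sampling term was refined in [21].

The factor $\log n$ was removed for scalar losses in [15], and for Hilbert-valued functions with unequal $\beta_i$ in [16]. To our knowledge, [16] gives the best previous dimension-free bounds for the gradient gaps studied here. Its stability term is linear in $p$.

### 2.2. Lower Bounds

A lower bound for uniformly stable algorithms at constant confidence was given in [13], and the full tail was obtained in [4, 16]. Our Lemma 6 borrows from Dewasurendra [4] the idea of an event on which one of many features is uniquely extreme.

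Convex losses that penalize a set missed by the sample go back to [19, 6]. The construction closest to ours is that of Burla and Livni [3]. They record the sample with a linear term and use a convex link to turn the record into a bad minimizer. Their bounds concern nonsmooth losses at constant confidence. We keep this design, take the link to be a projection onto a polytope, and relate the size of its output to the probability of the event. Using the iterate of a gradient method as a memory is also an established device [18].

## 3. Main Results

### 3.1. Problem Setup

Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $\rho$ on $\mathcal Z$. For a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$, put $F_S(\mathbf w)=\frac1n\sum_if(\mathbf w;z_i)$ and $F(\mathbf w)=\mathbb E_zf(\mathbf w;z)$, which we assume finite. A function is $L$-smooth if its gradient is $L$-Lipschitz.

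The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. In all theorems, $n\ge2$, $0<\delta\le1/32$ and $p=\log(1/\delta)$.

We use the composite setting of [5, Corollary 13].

**Assumption 1.** The loss is $f(\mathbf w;z)=\ell(\mathbf w;z)+r(\mathbf w)$, with $\ell$ and $r$ nonnegative and differentiable. For every $z$, the function $\ell(\cdot;z)$ is $G$-Lipschitz, and $f(\cdot;z)$ is $\lambda$-strongly convex and $L$-smooth. We set
$$\kappa=L/\lambda,\qquad \beta=G\kappa/n,$$
and assume $\kappa\ge128$, which can be arranged by enlarging $L$.

Let $A_{\rm e}(S)$ and $\mathbf w^*$ be the minimizers of $F_S$ and $F$. The algorithm $A_{\rm e}$ is $2\beta$-uniformly stable in gradients. We study its gradient gap $\Gamma_S(A_{\rm e}(S))=\nabla F(A_{\rm e}(S))$ and its *centered gap*
$$R_S=\Gamma_S(A_{\rm e}(S))-\Gamma_S(\mathbf w^*)=\nabla F(A_{\rm e}(S))+\nabla F_S(\mathbf w^*).$$
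We always have $\|\Gamma_S\|\le2G$. Hence (1.2) is informative only when $\kappa p\lesssim n$.

### 3.2. Lower Bounds

**Theorem 1 (Lower Bounds for ERM).** *Let $G,L,\lambda>0$ satisfy $128\le\kappa\le n$, and let $p\le n$. There is a problem satisfying Assumption 1, with convex $\ell$ and $r(\mathbf w)=\frac\lambda2\|\mathbf w\|^2$, such that with probability at least $2\delta$*
$$\|\Gamma_S(A_{\rm e}(S))\|\gtrsim\min\Big\{G,\;G\sqrt{\frac pn}+\beta\sqrt{1+\frac p{\log n}}\Big\}. \tag{3.1}$$
*If $\kappa p\le n$, there is also such a problem for which, with probability at least $2\delta$,*
$$\|R_S\|\gtrsim\beta\sqrt{1+\frac p{\log\kappa}}+\frac{G\sqrt\kappa\,p}{n}. \tag{3.2}$$

The problems depend on $n$, $\kappa$ and $\delta$, and their dimension may be exponential in $n$. The proof is in Section 5.1.

### 3.3. Matching Upper Bounds

**Theorem 2 (Upper Bounds for ERM).** *Let Assumption 1 hold. If $\kappa p\le n$, each of the following holds with probability at least $1-\delta$:*
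$$\|\Gamma_S(A_{\rm e}(S))\|\lesssim G\sqrt{\frac pn}+\beta\sqrt{1+\frac p{\log n}}, \tag{3.3}$$
$$\|R_S\|\lesssim\beta\sqrt{1+\frac p{\log\kappa}}+\frac{G\sqrt\kappa}{n}\big(p+\sqrt p\log n\big). \tag{3.4}$$
*Without the condition $\kappa p\le n$, we have $\|\Gamma_S(A_{\rm e}(S))\|\lesssim(G/\sqrt n+\beta)\sqrt p$ with probability at least $1-\delta$.*

The proof is in Section 5.2. If $\kappa\ge\log^3n$, then $\log^2n\lesssim\kappa/\log\kappa$, so the term containing $\log n$ in (3.4) is dominated by the first term. This gives the following characterization.

**Corollary 3.** *Suppose $\kappa p\le n$. Over all dimensions and all problems satisfying Assumption 1, the worst-case $(1-\delta)$-quantile of $\|\Gamma_S(A_{\rm e}(S))\|$ has the order of the right side of (3.3). If also $\kappa\ge\log^3n$, the worst-case $(1-\delta)$-quantile of $\|R_S\|$ has the order of the right side of (3.2).*

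**Remark 1.** Take $\delta=1/n$ and $\kappa\le n/\log n$. The stability term is $\beta\log^2n$ in [5] and $\beta\log n$ in [16], while its true order is $\beta$. Theorem 2 also remains informative for $n/\kappa\ll p\ll\min\{n,(n/\kappa)^2\}$, where (1.2) is vacuous. In that range our two bounds differ by a factor of at most order $\sqrt{\log n}$.

**Remark 2.** Function values have a heavier tail. For the linear example in Section 5.1,
$$F(A_{\rm e}(S))-F_S(A_{\rm e}(S))-F(\mathbf w^*)+F_S(\mathbf w^*)\gtrsim\frac{G^2p}{n\lambda}$$
with probability at least $2\delta$. This is $p$ times the stability parameter in function values. In (3.4), the term linear in $p$ is only $\beta p/\sqrt\kappa$.

**Remark 3.** Let $A$ be any algorithm, and put $\hat\Delta_\lambda=\lambda^{-1}\big(F_S(A(S))-F_S(A_{\rm e}(S))\big)$ as in [5]. The map $\Gamma_S$ is $2L$-Lipschitz, and $\|A(S)-A_{\rm e}(S)\|^2\le2\hat\Delta_\lambda$. Both theorems therefore hold for $A$ up to an additive error $2L(2\hat\Delta_\lambda)^{1/2}$.

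## 4. Applications to Stochastic Gradient Descent

We now turn to the setting of [5, Corollary 11]. The loss $f(\cdot;z)$ is nonnegative, convex, $L$-smooth and $G$-Lipschitz. SGD starts at $\mathbf w_1=0$ and sets
$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla f(\mathbf w_t;z_{j_t}),\qquad t=1,\dots,T,$$
where the $j_t$ are independent and uniform on $[n]$. In this section $\beta=GL\eta T/n$, and probabilities are over both $S$ and the indices.

### 4.1. Lower Bound

**Theorem 4 (Lower Bound for SGD).** *There is an absolute constant $c_0$ with the following property. Let $\eta\le1/L$, $T\ge c_0n\log n$, $\beta\le G$ and $p\le n$. Then there are a loss as above and a distribution such that, with probability at least $2\delta$,*
$$\|\Gamma_S(\mathbf w_{T+1})\|\gtrsim\min\big\{G,\;G\sqrt{p/n}+\beta\sqrt p\big\}.$$

**Remark 4.** In Theorem 4, take $\eta T=1/\lambda$, $\delta=1/n$ and $\sqrt{n\log n}\le\kappa\le n/\log n$. Then SGD and ERM have the same $\beta$. The worst-case gap of ERM has order $\beta$, whereas that of SGD is at least of order $\beta\sqrt{\log n}$.

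### 4.2. Upper Bound

**Theorem 5 (Upper Bound for SGD).** *Let $\eta\le1/(2L)$, $T\ge n$ and $p\le T/\sqrt n$. For every loss as above, with probability at least $1-\delta$,*
$$\|\Gamma_S(\mathbf w_{T+1})\|\lesssim G\sqrt{p/n}+\beta\sqrt{p\log n}.$$

**Remark 5.** Theorem 5 replaces the factor $p\log n$ in (1.1) by its square root, and it improves the stability term of (1.2) once $p\gg\log n$. By Theorem 4, the exponent $1/2$ of $p$ cannot be lowered. We do not know whether the factor $\sqrt{\log n}$ is needed.

## 5. Proofs on Empirical Risk Minimization

Replacing $f(\mathbf w;z)$ by $LG^{-2}f(G\mathbf w/L;z)$ divides gradients by $G$, preserves $\kappa$, and turns a step size $\eta$ into $L\eta$. We therefore assume $G=L=1$ in all proofs. In this section, $\lambda=1/\kappa$ and $\beta=\kappa/n$.

We write $Ph=\mathbb E_zh(z)$, and $P_Uh$ for the average of $h$ over a sample $U$. For a random vector $X$, put $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

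### 5.1. Proof of Theorem 1

We first need many samples that nearly miss a large set, with samples assigned to different sets being far apart.

**Lemma 6.** *Let $\theta\in(0,1/4]$ and let $q\ge1$ be an integer. There are integers $M,N$, sets $B_1,\dots,B_N\subset[M]$ of size at least $0.4M$, and a family of "marked" $n$-element sets $S\subset[M]$ with labels $j(S)\in[N]$, such that:*

1. *$|S\cap B_{j(S)}|\le\theta n$ for every marked $S$;*
2. *$|S\setminus S'|\ge q$ whenever $S,S'$ are marked and have different labels;*
3. *$n$ uniform draws from $[M]$ are distinct and form a marked set with probability at least $\frac18(1+1/\theta)^{1-q}$.*

*Proof.* Let $a=\lfloor\theta n\rfloor$. Mark $S$ with label $j$ if $|S\cap B_j|\le a$ and $|S\cap B_i|\ge a+q$ for all $i\ne j$. Properties 1 and 2 follow directly.

Let $b_i=\Pr\{\mathrm{Bin}(n,1/2)\le i\}$. For $i\ge a$ we have $\binom n{i+1}\le\theta^{-1}\binom ni$, so $b_{i+1}\le(1+1/\theta)b_i$. Take $N=\lceil1/(2b_{a+q-1})\rceil$, and put each point into each $B_j$ independently with probability $1/2$. A fixed $n$-element set is then marked with probability
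$$Nb_a(1-b_{a+q-1})^{N-1}\ge\frac{b_a}{4b_{a+q-1}}\ge\frac14(1+1/\theta)^{1-q}.$$
The number $N$ does not depend on $M$. Hence the probability that two draws coincide, or that some $|B_j|<0.4M$, tends to zero as $M\to\infty$. For large $M$, averaging gives a choice of the sets with all the stated properties. □

Let $\psi(u)$ equal $0$ for $u\le0$, $u^2/2$ for $0\le u\le1$, and $u-1/2$ for $u\ge1$. Let $\mathcal C$ be a closed convex set with projection $\Pi_{\mathcal C}$. The function $\psi(\mathrm{dist}(\mathbf w,\mathcal C))$ is the Moreau envelope of the distance to $\mathcal C$. It is convex, $1$-Lipschitz and $1$-smooth, with gradient
$$\min\{1,1/\mathrm{dist}(\mathbf w,\mathcal C)\}\,(\mathbf w-\Pi_{\mathcal C}\mathbf w). \tag{5.1}$$
We also use the special case
$$\Psi_z(\mathbf y)=\psi\Big(\Big(\sum_{j:\,z\in B_j}y_j^2\Big)^{1/2}\Big),\qquad\mathbf y\in\mathbb R^N.$$
If $\|\mathbf y\|\le1$, then $\partial_j\Psi_z(\mathbf y)=y_j\mathbb I_{[z\in B_j]}$.

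*Proof of Theorem 1.* It suffices to obtain each term of (3.1) and (3.2) from a separate problem.

**Step 1: the construction.** Apply Lemma 6 with $\theta=1/(100\kappa)$ and
$$q=\min\Big\{1+\Big\lfloor\frac{\log(1/(16\delta))}{\log(1+100\kappa)}\Big\rfloor,\ \lfloor\beta^{-2}\rfloor\Big\}.$$
Let $\rho$ be uniform on $[M]$. The sample is marked with probability at least $2\delta$. Moreover $q\le n$, and
$$\alpha:=\beta\sqrt q/16\quad\text{satisfies}\quad\alpha\le1/16,\qquad\alpha\asymp\min\big\{1,\beta\sqrt{1+p/\log\kappa}\big\}.$$
Write $\mathbf w=(\mathbf x,\mathbf y)\in\mathbb R^M\times\mathbb R^N$. For a marked $S$ with indicator vector $\mathbf 1_S$, define
$$\mathbf u(S)=\tfrac\beta4(\mathbf 1_S,0),\qquad\mathbf c(S)=\tfrac\beta8\big(\mathbf 1_S,\sqrt q\,\mathbf e_{j(S)}\big).$$
Let $\mathcal C$ be the convex hull of all the points $\mathbf c(S)$. By property 2,
$$\langle\mathbf u(S)-\mathbf c(S),\mathbf c(S')-\mathbf c(S)\rangle=\tfrac{\beta^2}{64}\big(q\,\mathbb I_{[j(S)\ne j(S')]}-|S\setminus S'|\big)\le0.$$
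Therefore $\Pi_{\mathcal C}\mathbf u(S)=\mathbf c(S)$, so the projection recovers the label from the record $\mathbf u(S)$. Define
$$\ell(\mathbf w;z)=\tfrac14\psi(\kappa+1-x_z)+\tfrac\kappa{16}\psi\big(\tfrac4\kappa\mathrm{dist}(\mathbf w,\mathcal C)\big)+\tfrac14\Psi_z(\mathbf y).$$
The three terms are nonnegative, convex and $\frac14$-Lipschitz. Their smoothness constants are $\frac14$, $\lambda$ and $\frac14$. Thus Assumption 1 holds with $r(\mathbf w)=\frac\lambda2\|\mathbf w\|^2$.

**Step 2: the empirical minimizer.** Fix a marked $S$ with label $j$, and let $\bar{\mathbf w}=(\mathbf u(S)+\mathbf c(S))/2$. Its $\mathbf y$-part is $\alpha\mathbf e_j$, and its projection onto $\mathcal C$ is $\mathbf c(S)$. Its distance to $\mathcal C$ is $\beta\sqrt{n+q}/16\le\kappa/4$.

At $\bar{\mathbf w}$, the first term of $\ell$ has empirical gradient $-\lambda\mathbf u(S)$, and the second has gradient $\lambda(\bar{\mathbf w}-\mathbf c(S))$. These cancel $\nabla r(\bar{\mathbf w})=\lambda\bar{\mathbf w}$. Only the third term remains, so $\|\nabla F_S(\bar{\mathbf w})\|\le\alpha\theta/4$. Strong convexity gives $\|A_{\rm e}(S)-\bar{\mathbf w}\|\le\alpha/400$.

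The $y_j$-coordinate of $\Gamma_S(\mathbf w)$ is
$$\gamma(\mathbf w)=\tfrac14(P-P_S)\partial_j\Psi_z(\mathbf y),$$
and this function is $\frac12$-Lipschitz. Consequently,
$$\gamma(A_{\rm e}(S))\ge\tfrac\alpha4(0.4-\theta)-\tfrac\alpha{800}\ge0.09\alpha. \tag{5.2}$$

**Step 3: the population minimizer.** Let $\mathbf y^*$ and $\mathbf y'$ be the $\mathbf y$-parts of $\mathbf w^*$ and $\Pi_{\mathcal C}\mathbf w^*$. Then $\|\mathbf y'\|\le2\alpha$. By (5.1), the equation $\nabla F(\mathbf w^*)=0$ gives, for every $i$,
$$y_i^*\big(\lambda+\mu+\mathbb E_z[\mu_z\mathbb I_{[z\in B_i]}]\big)=\mu y_i',$$
where $\mu\in[0,\lambda]$ and $\mu_z\in[0,\frac14]$. Hence $\|\mathbf y^*\|\le2\alpha\le1$, which in turn gives $\mu_z=\frac14$ for all $z$.

Since $\rho(B_j)\ge0.4$, we get $|y_j^*|\le20\alpha/\kappa$, and so $|\gamma(\mathbf w^*)|\le5\alpha/\kappa\le0.04\alpha$. Together with (5.2), this shows that both $\|\Gamma_S(A_{\rm e}(S))\|$ and $\|R_S\|$ are at least $0.05\alpha$. Since $\kappa\le n$, this proves the terms involving $\beta$ in (3.1) and (3.2).

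**Step 4: the remaining terms.** Let $z$ be uniform on $\{-1,1\}$, with sample mean $\bar z$. By Lemma A.3, with probability at least $2\delta$ we have $p/n\lesssim\bar z^2\le4p/n$.

For $\ell(x;z)=\frac14\psi(\kappa+1-zx)$, which is linear on $[-\kappa,\kappa]$, the empirical minimizer is $\kappa\bar z/4$. Its gradient gap is $|\bar z|/4$, which completes (3.1). Its centered gap in function values is $\kappa\bar z^2/16$, as claimed in Remark 2.

Finally, suppose $\kappa p\le n$, so that $\bar z^2\le4/\kappa$ on the same event. On $\mathbb R^2$, take
$$\ell((x,y);z)=\tfrac14\psi(\kappa+1-zx)+\tfrac14\psi\big(|y-z\sqrt\lambda x|\big).$$
Assumption 1 holds, and $\mathbf w^*=0$. The point
$$x=\frac{\kappa\bar z}{5-\bar z^2/(1+4\lambda)},\qquad y=\frac{\sqrt\lambda\,\bar zx}{1+4\lambda}$$
satisfies $|x|\le\kappa$ and $|y|+\sqrt\lambda|x|\le1$. Thus the first term of $\ell$ is linear there and the second is quadratic. Differentiating shows that this point minimizes $F_S$. The $y$-coordinate of $R_S$ is $\sqrt\lambda\,\bar zx/4\ge\sqrt\kappa\,\bar z^2/20$, which completes (3.2). □

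### 5.2. Proof of Theorem 2

Samples are indexed families, so repeated values count separately. For a sample $U$, let $\mathbf w_U$ minimize $F_U$, and put $g_U(z)=\nabla f(\mathbf w_U;z)$. Then $P_Ug_U=0$ and $Pg_U=\nabla F(\mathbf w_U)$. Also $\|g_U(z)\|\le2$, because $g_U(z)=\nabla\ell(\mathbf w_U;z)-P_U\nabla\ell(\mathbf w_U;\cdot)$. In Lemmas 8 and 9, $p$ denotes a moment order.

If $D$ is a uniform $k$-element subset of $U$ and $\|h\|\le2$ on $U$, the variance formula for sampling without replacement gives
$$\mathbb E_D\Big\|\sum_{z\in D}h(z)\Big\|^2\le4k+k^2\|P_Uh\|^2. \tag{5.3}$$

Our first lemma records two facts that stability does not capture. Deleting $k$ random examples moves the minimizer by order $\beta\sqrt k$. On the remaining examples, the gradients move less, by a further factor $\sqrt\kappa$.

**Lemma 7.** *For every sample $U$ and every $\mathbf v$,*
$$\|\mathbf w_U-\mathbf v\|\le\kappa\|\nabla F_U(\mathbf v)\|,\qquad P_U\|g_U-\nabla f(\mathbf v;\cdot)\|^2\le\kappa\|\nabla F_U(\mathbf v)\|^2. \tag{5.4}$$
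*If $D$ is a uniform $k$-element subset of $U$ and $|U|-k\ge n/2$, then*
$$\mathbb E_D\|\mathbf w_U-\mathbf w_{U\setminus D}\|^2\le16\beta^2k,\qquad\mathbb E_DP_{U\setminus D}\|g_U-g_{U\setminus D}\|^2\le\frac{16\beta^2k}\kappa. \tag{5.5}$$
*For $k=1$, we have $\|\mathbf w_U-\mathbf w_{U\setminus D}\|\le4\beta$ for every $D$.*

*Proof.* By strong convexity and the co-coercivity of each $\nabla f(\cdot;z)$ [14, Section 2.1], the inner product $\langle\nabla F_U(\mathbf v),\mathbf v-\mathbf w_U\rangle$ dominates both $\lambda\|\mathbf v-\mathbf w_U\|^2$ and $P_U\|g_U-\nabla f(\mathbf v;\cdot)\|^2$. This gives (5.4).

Apply (5.4) to $U\setminus D$ with $\mathbf v=\mathbf w_U$. Since
$$\nabla F_{U\setminus D}(\mathbf w_U)=-\frac1{|U|-k}\sum_{z\in D}g_U(z), \tag{5.6}$$
the other claims follow from (5.3) and $\|g_U\|\le2$. □

Let $K=\lfloor n/2\rfloor$. For $1\le k\le K$ and a uniform $k$-element subset $D$ of $S$, define
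$$H_k=\mathbb E_D(P-P_D)g_{S\setminus D},\qquad\mathcal E_k=\mathbb E_DP\|g_S-g_{S\setminus D}\|.$$
We compare the hold-out errors $H_k$ across dyadic scales, in the spirit of [2].

**Lemma 8.** *For $2\le p\le n$ and $1\le k\le K$,*
$$\|\nabla F(\mathbf w_S)-H_K\|_p\lesssim\|\mathcal E_k\|_p+\beta+\frac{\beta p}{\sqrt k}+\frac{\sqrt{\kappa p}\log n}n.$$

*Proof.* Choosing $D$ and then $z\in D$ uniformly is the same as choosing a uniform $(k-1)$-element set $D_0$ and then $z\in S\setminus D_0$ uniformly. Restoring $z$ to the training sample changes all gradients by at most $4\beta$. Since $P_{S\setminus D_0}g_{S\setminus D_0}=0$, we get $\|\mathbb E_DP_Dg_{S\setminus D}\|\le4\beta$. Hence
$$\|\nabla F(\mathbf w_S)-H_k\|\le\mathcal E_k+4\beta.$$

Now let $k<k'\le\min\{2k,K\}$, and let $D'$ be a uniform $(k'-k)$-element subset of $S\setminus D$. Given $D\cup D'$, the set $D$ is uniform in it. Therefore
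$$H_k-H_{k'}=\mathbb E_{D,D'}(P-P_D)h,\qquad h=g_{S\setminus D}-g_{S\setminus(D\cup D')}.$$
The function $h$ does not depend on the examples in $D$. It is bounded by $B=\|\mathbf w_{S\setminus D}-\mathbf w_{S\setminus(D\cup D')}\|$, and $\mathbb E_{D,D'}B^2\le16\beta^2k$.

To bound $\mathbb E_{D,D'}P_D\|h\|^2$, restore the test example $z\in D$ to both training samples. This changes $h(z)$ by at most $8\beta$. With $U=S\setminus D_0$, the set $D'$ is uniform in $U$, and $z$ is uniform in $U\setminus D'$. So (5.5) gives
$$\mathbb E_{D,D'}P_D\|h\|^2\le128\beta^2+32\beta^2k/\kappa.$$
Lemma A.2 now yields
$$\|H_k-H_{k'}\|_p\lesssim\beta p/\sqrt k+\beta\sqrt{p/\kappa}.$$
Sum this along $k,2k,4k,\dots,K$. The first terms form a geometric series, and there are $O(\log n)$ scales. □

The inequality between the arithmetic and geometric means gives
$$\frac{\sqrt{\kappa p}\log n}n\lesssim\frac{\sqrt{\kappa p}}{n^{3/4}\log^{1/4}n}\le\sqrt{\frac pn}+\beta\sqrt{\frac p{\log n}}. \tag{5.7}$$
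We also have $\mathcal E_k\le4\beta\sqrt k$ by (5.5), and $\|H_K\|_p\lesssim\sqrt{p/n}$ by Lemma A.1. Taking $k=\lceil p/4\rceil$ in Lemma 8, we obtain
$$\|\nabla F(\mathbf w_S)\|_p\lesssim(\beta+n^{-1/2})\sqrt p. \tag{5.8}$$
This holds for all $p\ge2$, since it is trivial for $p>n$.

It remains to gain the factor $\sqrt{\log\kappa}$. We do so by inserting fresh examples into the training sample. By Lemma 7, deleting $D$ changes the gradient appreciably on only a tiny fraction of the training examples. By exchangeability, each inserted example that falls into this fraction costs a power of $\kappa$ in probability. The argument is related to the ghost sample technique of [20].

**Lemma 9.** *Let $2\le p\le\kappa$ and $\kappa p\le n$. Put $q=1+p/\log\kappa$ and $k=\lceil p^2/q\rceil$. Then $k\le K$ and $\|\mathcal E_k\|_p\lesssim\beta\sqrt q$.*

*Proof.* The assumptions give $p\le\sqrt n$, $\beta p\le1$ and $1\le p/q\le\log\kappa$. In particular, $k\le2p\log\kappa\le n/2$. Put $\epsilon=\beta\sqrt q$ and $u_0=(p/q)^2$, so that $k\le2qu_0$.

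Let $\Delta=g_S-g_{S\setminus D}$, and define a function of $S$ by
$$\pi(u)=\Pr_{D,\,z\sim\rho}\{\|\Delta(z)\|>2\epsilon u\}.$$
Then $\mathcal E_k\le2\epsilon\big(1+\int_1^\infty\pi(u)\,du\big)$. By (5.5), $\pi(u)\le8u_0/u^2$, so the integral over $[u_0,\infty)$ is at most $8$. By Minkowski's inequality, it suffices to show that
$$\|\pi(u)\|_p\lesssim u^{-9/8}\qquad\text{for }1\le u\le u_0. \tag{5.9}$$

Fix such a $u$, and put $t=\epsilon u$ and $m=\lceil qu^{9/8}\rceil$. Let $Y=(z_1',\dots,z_m')$ be a fresh sample, and let $S^+=S\cup Y$. The set $D$ remains a uniform subset of $S$. Define
$$\Delta^+=g_{S^+}-g_{S^+\setminus D},\qquad\zeta=\|\mathbf w_{S^+}-\mathbf w_S\|+\|\mathbf w_{S^+\setminus D}-\mathbf w_{S\setminus D}\|.$$
Since $\|\Delta^+(z)-\Delta(z)\|\le\zeta$ for all $z$,
$$\pi(u)\le\pi_1+\pi_2,\qquad\pi_1=\Pr_{D,Y}\{\zeta>t\},\quad\pi_2=\Pr_{D,Y}\{\|\Delta^+(z_1')\|>t\}.$$

*The bound on $\pi_1$.* For $U\in\{S,S\setminus D\}$, inequality (5.4) gives
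$$\|\mathbf w_{U\cup Y}-\mathbf w_U\|\le2\beta\Big\|\sum_{z\in Y}\big(g_U(z)-Pg_U\big)\Big\|+2\beta m\|\nabla F(\mathbf w_U)\|.$$
By Lemma A.1, $(\mathbb E_{D,Y}\zeta^{16})^{1/16}\lesssim\beta(\sqrt m+m\Xi)$, where
$$\Xi=\|\nabla F(\mathbf w_S)\|+\big(\mathbb E_D\|\nabla F(\mathbf w_{S\setminus D})\|^{16}\big)^{1/16}.$$
Apply (5.8) at order $16p$ to samples of sizes $n$ and $n-k$. This gives $\|\Xi\|_{16p}\lesssim(\beta+n^{-1/2})\sqrt p\lesssim p^{-1/2}$. Markov's inequality and $\sqrt{q/p}=u_0^{-1/4}\le u^{-1/4}$ then imply
$$\|\pi_1\|_p\lesssim\Big(\frac{\sqrt m+m/\sqrt p}{u\sqrt q}\Big)^{16}\lesssim\Big(u^{-7/16}+u^{1/8}\sqrt{q/p}\Big)^{16}\lesssim u^{-2}.$$

*The bound on $\pi_2$.* Call an example $z$ *sensitive* if $\|\Delta^+(z)\|>t$. Let $\phi$ be the fraction of sensitive examples in $S^+\setminus D$, and let $Q$ be the number of sensitive examples in $Y$.

Since $g_{S^+}$ sums to zero over $S^+$, we have $\|P_Sg_{S^+}\|\le2m/n$. Also $m\le2p\log^2\kappa$, so $km^2\le8n^{3/2}\log^5n\lesssim n^2$. Equations (5.3), (5.4) and (5.6) now show that, for all $S$ and $Y$,
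$$\mathbb E_D\phi\le\frac{4\kappa}{n^2t^2}\Big(4k+\frac{4k^2m^2}{n^2}\Big)\lesssim\frac{k}{\kappa qu^2}\lesssim\frac{\log^2\kappa}{\kappa u^2}. \tag{5.10}$$

Fix the indices in $D$. The function $\Delta^+$ is invariant under permutations of the examples in $S^+\setminus D$, and these examples are i.i.d. Condition on the examples in $D$ and on the unordered collection $S^+\setminus D$. Then $Q$ is hypergeometric, with $m$ draws and success fraction $\phi$. Its moment generating function is at most the binomial one [10, Theorem 4]. Hence, for $s>0$,
$$\mathbb E\exp(sQ-me^s\phi)\le1.$$
We have $\mathbb E_{D,Y}Q=m\pi_2$. Jensen's inequality in $(D,Y)$ therefore gives $\mathbb E_Se^X\le1$ for
$$X=sm\pi_2-me^s\,\mathbb E_{D,Y}\phi.$$
Thus $\Pr\{X>x\}\le e^{-x}$, and so $\|\max\{X,0\}\|_p\le p$. Choose $s=\frac12\log\kappa$ and use (5.10):
$$\|\pi_2\|_p\lesssim\frac p{m\log\kappa}+\frac{\log\kappa}{\sqrt\kappa\,u^2}\lesssim u^{-9/8}.$$
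This proves (5.9). □

*Proof of Theorem 2.* For $p=\log(1/\delta)$, we have $\Pr\{\|X\|>e\|X\|_p\}\le\delta$. So it suffices to bound $p$-th moments. The last assertion of the theorem follows from (5.8). From now on, assume $\kappa p\le n$.

If $p\le\kappa$, combine Lemmas 8 and 9. If $p>\kappa$, use Lemma 8 with $k=\lceil p/4\rceil$, and note that $\beta\sqrt p\le\sqrt\kappa\,p/n$. In both cases, $\|\nabla F(\mathbf w_S)-H_K\|_p$ is at most a constant times the right side of (3.4).

It remains to bound $H_K+\nabla F_S(\mathbf w^*)$. With $|D|=K$,
$$H_K+\nabla F_S(\mathbf w^*)=\mathbb E_D(P-P_D)h,\qquad h=g_{S\setminus D}-\nabla f(\mathbf w^*;\cdot).$$
By (5.4), $h$ is bounded by $\kappa\|\nabla F_{S\setminus D}(\mathbf w^*)\|$. Restoring the test example as in Lemma 8 gives
$$\mathbb E_DP_D\|h\|^2\le32\beta^2+2\kappa\,\mathbb E_{D_0}\|\nabla F_{S\setminus D_0}(\mathbf w^*)\|^2.$$
The vectors $\nabla f(\mathbf w^*;z_i)$ are independent, centered and bounded by $2$. So both empirical gradients at $\mathbf w^*$ have $L_{2p}$-norm $O(\sqrt{p/n})$. Lemma A.2 yields
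$$\|H_K+\nabla F_S(\mathbf w^*)\|_p\lesssim\sqrt{\frac pn}\Big(\beta+\sqrt{\frac{\kappa p}n}\Big)+\kappa\Big(\frac pn\Big)^{3/2}\lesssim\frac{\sqrt\kappa\,p}n.$$
This proves (3.4).

To obtain (3.3), add $\|\nabla F_S(\mathbf w^*)\|_p\lesssim\sqrt{p/n}$, and use (5.7) and $\sqrt\kappa\,p/n\le\sqrt{p/n}$. Finally, if $\kappa\ge\sqrt n$ then $\log\kappa\asymp\log n$, and otherwise $\beta\sqrt p\le\sqrt{p/n}$. □

## 6. Proofs on Stochastic Gradient Descent

Again $G=L=1$, and now $\beta=\eta T/n$.

For ERM, the sample had to avoid $B_j$ almost entirely, since otherwise the term $\Psi_z$ would pull $y_j$ to zero. For SGD we can switch this term on just before the end of training. A constant $\theta$ in Lemma 6 then suffices.

*Proof of Theorem 4.* For a random sign $z$, the loss $\psi(\eta T+1-zx)$ has gradient gap $|\bar z|$ at every iterate. By Lemma A.3, this gives the term $\sqrt{p/n}$. It also proves the theorem when $n$ is bounded or $\beta\lesssim n^{-1/2}$.

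The loss below is $c_1$-Lipschitz and $c_1$-smooth for an absolute constant $c_1\ge1$. Dividing it by $c_1$ amounts to dividing the step size and the gap by $c_1$, so we may ignore this constant. We may thus assume that $n$ is large, $\eta\le1$ and $\tau:=\eta T=\beta n\ge\sqrt n$.

Apply Lemma 6 with $\theta=1/4$ and
$$q=\min\{1+\lfloor\log_5(1/(32\delta))\rfloor,\ \lfloor\beta^{-2}\rfloor\}\le n.$$
Let $\rho$ be uniform on $[M]$, and put $\alpha=10^{-4}\beta\sqrt q\asymp\min\{1,\beta\sqrt p\}$. The parameter consists of $\mathbf v=(\mathbf x,\mathbf y)\in\mathbb R^M\times\mathbb R^N$ and three scalar clocks $s_1,s_2,s_3$. For a polytope $\mathcal C$ specified below, define
$$\begin{aligned}f(\mathbf w;z)={}&\psi\big(\tfrac\tau4-s_1-x_z\big)+\psi\big(s_2-\tfrac\tau2+\psi(\mathrm{dist}(\mathbf v,\mathcal C))\big)\\&+\psi\big(s_3-2\tau+4+\tfrac1{500}\Psi_z(\mathbf y)\big)+2\sum_{i=1}^3\psi(3\tau+1-s_i).\end{aligned}$$
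Since $\psi$ is convex and nondecreasing, $f$ is convex. It is nonnegative, and its Lipschitz and smoothness constants are absolute.

Call $\eta(t-1)$ the *time* of the iterate $\mathbf w_t$. The last sum drives each clock at speed $2$. Taking the other terms into account, $s_1$ has speed in $[2,3]$, while $s_2$ and $s_3$ have speed in $[1,2]$.

Call an outcome *good* if $S$ is marked and every index is drawn at least $T/(40n)$ times in the first $\lceil T/20\rceil$ steps and at most $2T/n$ times in total. For large $c_0$, the Chernoff bound shows that the condition on the indices has probability at least $1/2$. So an outcome is good with probability at least $2\delta$. Fix a good outcome, with label $j$.

**Phase 1: recording.** First run SGD without the second and third terms. Up to time $\tau/20$ we have $s_1+x_z\le\tau/5$, so drawing $z$ adds exactly $\eta$ to $x_z$. From time $\tau/8$ on, the first term vanishes. The resulting vector $\tilde{\mathbf x}$ has support $S$, with nonzero entries in $[\beta/40,2\beta]$.

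Put $\hat{\mathbf x}=\tilde{\mathbf x}/\|\tilde{\mathbf x}\|$, $\varrho=\beta\sqrt n/80$ and $\mathbf c=(\varrho\hat{\mathbf x},\alpha\mathbf e_j)$. Let $\mathcal C$ be the convex hull of these points over all good outcomes. This definition is not circular, because the run that defines $\tilde{\mathbf x}$ does not involve $\mathcal C$.

During this phase, $\mathbf y=0$ and $\mathrm{dist}(\mathbf v,\mathcal C)\le3\beta\sqrt n\le\tau/8$. The two omitted terms are therefore inactive, and the true run also reaches $(\tilde{\mathbf x},0)$.

**Phase 2: decoding.** Consider another good outcome, with data $\hat{\mathbf x}',j',\mathbf c'$. If $j'\ne j$, property 2 of Lemma 6 gives $\|\hat{\mathbf x}-\hat{\mathbf x}'\|^2\ge q/(6400n)$. Since $\|\tilde{\mathbf x}\|\ge2\varrho$,
$$\langle(\tilde{\mathbf x},0)-\mathbf c,\mathbf c'-\mathbf c\rangle\le-\tfrac{\varrho^2}2\|\hat{\mathbf x}-\hat{\mathbf x}'\|^2+\alpha^2\mathbb I_{[j\ne j']}\le0.$$
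So $\mathbf c$ is the projection of every point on the segment from $(\tilde{\mathbf x},0)$ to $\mathbf c$.

Up to time $\tau-5/2$, only the second term acts on $\mathbf v$. By (5.1), it moves $\mathbf v$ along this segment without overshooting. After time $\tau/2+1$, its outer $\psi$ has slope $1$. Each step then reduces $\|\mathbf v-\mathbf c\|$ by $\eta\min\{1,\|\mathbf v-\mathbf c\|\}$. The initial distance is at most $\tau/8$, so at the end of this phase
$$\|\mathbf v-\mathbf c\|\le e^{-\tau/4}\le\alpha/100.$$

**Phase 3: reading out.** The remaining steps last for a total time of at most $5/2$. The first term stays inactive. The second replaces $\mathbf v$ by a convex combination of $\mathbf v$ and $\Pi_{\mathcal C}\mathbf v$, which does not increase the distance to $\mathbf c$. The third moves $\mathbf v$ by at most $\eta\|\mathbf y\|/500$ per step. By induction, $\|\mathbf y\|\le2\alpha$ and $\|\mathbf v-\mathbf c\|\le\alpha/50$ throughout.

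The clock $s_3$ has speed $2$ up to time $\tau-5/2$, so it ends with $s_3\ge2\tau-5/2$. At the last iterate, the outer $\psi$ of the third term therefore has slope $1$ for every $z$. The $y_j$-coordinate of $\Gamma_S(\mathbf w_{T+1})$ is then
$$\frac{y_j}{500}\Big(\rho(B_j)-\frac{|S\cap B_j|}n\Big)\ge\frac{0.98\alpha}{500}(0.4-0.25)\gtrsim\alpha.\qquad\square$$

*Proof of Theorem 5.* **Step 1: random deletions.** Let $D\subset[n]$ be uniform of size $k\le n/2$, and put $\chi_i=\frac n{n-k}\mathbb I_{[i\notin D]}\le2$. Define
$$\mathbf v_1=0,\qquad\mathbf v_{t+1}=\mathbf v_t-\eta\chi_{j_t}\nabla f(\mathbf v_t;z_{j_t}).$$
The output $\mathbf v^D=\mathbf v_{T+1}$ does not depend on the examples in $D$. With $\mathbf d_t=\mathbf w_t-\mathbf v_t$,
$$\mathbf d_{t+1}=\mathbf d_t-\eta\chi_{j_t}\big(\nabla f(\mathbf w_t;z_{j_t})-\nabla f(\mathbf v_t;z_{j_t})\big)-\eta(1-\chi_{j_t})\nabla f(\mathbf w_t;z_{j_t}).$$
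Expanding the square, and using co-coercivity and $\eta\chi_{j_t}\le1$, we get
$$\|\mathbf d_{t+1}\|^2\le\|\mathbf d_t\|^2-2\eta(1-\chi_{j_t})\langle\mathbf d_t,\nabla f(\mathbf w_t;z_{j_t})\rangle+2\eta^2(1-\chi_{j_t})^2. \tag{6.1}$$

Let $X_t^2=\mathbb E_D\|\mathbf d_t\|^2$ and $\mathbf b_{t,i}=\mathbb E_D[(1-\chi_i)\mathbf d_t]$. The variables $1-\chi_i$ are centered and exchangeable, sum to zero, and have variance $k/(n-k)$. Their covariance matrix therefore has norm at most $4k/n$, which implies
$$\sum_{i=1}^n\|\mathbf b_{t,i}\|^2\le\frac{4k}nX_t^2.$$
Put $\xi_t=\|\mathbf b_{t,j_t}\|/X_t$, with $0/0=0$. Then $0\le\xi_t\le2\sqrt{k/n}$. Given $S$ and the earlier indices, $\xi_t$ has mean at most $2\sqrt k/n$. Since $e^x\le1+2x$ on $[0,1]$, the Chernoff argument shows that, with probability at least $1-e^{-u}$,
$$\sum_{t=1}^T\xi_t\le4T\sqrt k/n+2u\sqrt{k/n}.$$
Averaging (6.1) over $D$ gives $X_{t+1}^2\le X_t^2+2\eta\xi_tX_t+4\eta^2k/n$. Hence
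$$\max_tX_t\le2\eta\sum_t\xi_t+2\eta\sqrt{Tk/n}.$$
Let $\Lambda=\lfloor\log_2(n/2)\rfloor$ and $u=\log(2(\Lambda+1)/\delta)\lesssim T/\sqrt n$. A union bound shows that, with probability at least $1-\delta/2$,
$$\mathbb E_D\|\mathbf w_{T+1}-\mathbf v^D\|^2\lesssim\beta^2k\qquad\text{for all }k=2^l,\ 0\le l\le\Lambda. \tag{6.2}$$

**Step 2: a martingale across scales.** Order $[n]$ uniformly at random, and write $\mathbb E_{\rm o}$ for the average over this ordering. Let $D_l$ consist of the first $2^l$ indices, and let $I_l=D_l\setminus D_{l-1}$, with $D_{-1}=\emptyset$. Put $g^l=\nabla f(\mathbf v^{D_l};\cdot)$ for $l\le\Lambda$, and $g^{\Lambda+1}=0$. Define
$$W=\sum_{l=0}^\Lambda(P-P_{I_l})(g^l-g^{l+1}).$$
Given $D_{l+1}$, each of $I_l$ and $I_{l+1}$ is uniform in it. The sum therefore telescopes on average, giving $\mathbb E_{\rm o}W=\mathbb E_{\rm o}(P-P_{D_0})g^0$. On the event (6.2), this is within $O(\beta)$ of $\Gamma_S(\mathbf w_{T+1})$.

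Fix the ordering and the indices $j_t$. Reveal the examples outside $D_\Lambda$, and then those in $I_\Lambda,\dots,I_0$ in turn. Then $W$ is a sum of martingale differences. Those in block $I_l$ have the predictable bound $2a_l/|I_l|$, where $a_l=\|\mathbf v^{D_l}-\mathbf v^{D_{l+1}}\|$ for $l<\Lambda$ and $a_\Lambda=1$.

Let $V=4\sum_la_l^2/|I_l|$. Lemma A.1 and Jensen's inequality give, for every fixed $\mu>0$,
$$\mathbb E\exp\big(\mu\|\mathbb E_{\rm o}W\|-\mu^2\mathbb E_{\rm o}V\big)\le2.$$
So $\|\mathbb E_{\rm o}W\|\le\mu\mathbb E_{\rm o}V+\mu^{-1}\log(4/\delta)$ with probability at least $1-\delta/2$. On the event (6.2), $\mathbb E_{\rm o}V\lesssim\beta^2\log n+1/n$. Taking $\mu^2=p/(\beta^2\log n+1/n)$ finishes the proof. □

## 7. Conclusion

For smooth, strongly convex ERM with a Lipschitz data term and $\kappa\log(1/\delta)\le n$, the factor $\log n\log(1/\delta)$ in the gradient bound of [5] can be reduced to $\sqrt{1+\log(1/\delta)/\log n}$, and no further. The last iterate of multi-pass SGD needs a factor of at least $\sqrt{\log(1/\delta)}$.

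Two gaps of order $\sqrt{\log n}$ remain, one for SGD and one for ERM when $\kappa\log(1/\delta)>n$. It is also open whether Theorem 4 holds with a constant number of passes, and whether our lower bounds hold in dimension polynomial in $n$.

## Appendix

### A. Probabilistic Tools

The first part of the next lemma follows from the $\cosh$ supermartingale of Pinelis [17, Section 3] and the inequality $e^x-x\le e^{x^2}$. The second part consists of the Hoeffding and Bernstein inequalities from the same section.

**Lemma A.1** ([17])**.** *Let $X_1,\dots,X_k$ be random vectors in a Euclidean space.*

1. *If they are martingale differences and $\|X_i\|\le b_i$ for predictable $b_i$, then $\mathbb E\exp(\mu\|\sum_iX_i\|-\mu^2\sum_ib_i^2)\le2$ for all $\mu>0$.*
2. *If they are independent, centered and bounded by $B$, then $\|\sum_iX_i\|_p\lesssim B\sqrt{kp}$ for $p\ge2$. Moreover, with probability at least $1-2e^{-u}$,*
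$$\Big\|\sum_iX_i\Big\|\lesssim\Big(u\sum_i\mathbb E\|X_i\|^2\Big)^{1/2}+uB.$$

**Lemma A.2 (Averaged Empirical Bernstein Inequality).** *Let $\omega$ be a finitely valued random variable independent of $S$, and let $D_\omega\subset[n]$ have size $k$. Suppose that $h_\omega:\mathcal Z\to\mathbb R^d$ and a finite bound $B_\omega\ge\sup_z\|h_\omega(z)\|$ depend only on $\omega$ and the examples outside $D_\omega$. Put $\sigma^2=\mathbb E_\omega P_{D_\omega}\|h_\omega\|^2$ and $B^2=\mathbb E_\omega B_\omega^2$. Then, for $p\ge2$,*
$$\|\mathbb E_\omega(P-P_{D_\omega})h_\omega\|_p\lesssim\sqrt{p/k}\,\|\sigma\|_{2p}+(p/k)\|B\|_{2p}.$$

*Proof.* Fix $\omega$ and the examples outside $D_\omega$. The lower-tail Chernoff bound gives
$$P\|h_\omega\|^2\le2P_{D_\omega}\|h_\omega\|^2+2uB_\omega^2/k$$
with probability at least $1-e^{-u}$. Combine this with Lemma A.1. For an absolute constant $C$, with probability at least $1-3e^{-u}$,
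$$\|(P-P_{D_\omega})h_\omega\|\le C\Big(\sqrt{uP_{D_\omega}\|h_\omega\|^2/k}+uB_\omega/k\Big).$$
Let $u_\omega$ be the least $u\ge0$ for which this inequality holds. Then $\Pr\{u_\omega>u\}\le3e^{-u}$, so $\|u_\omega\|_{2p}\lesssim p$. By Minkowski's inequality, $\bar u=(\mathbb E_\omega u_\omega^2)^{1/2}$ also satisfies $\|\bar u\|_{2p}\lesssim p$. The Cauchy–Schwarz inequality in $\omega$ gives
$$\|\mathbb E_\omega(P-P_{D_\omega})h_\omega\|\le C\big(\sigma\sqrt{\bar u/k}+B\bar u/k\big).$$
Hölder's inequality in $S$ completes the proof. □

**Lemma A.3.** *Let $\bar z$ be the mean of $n$ independent random signs. Let $\delta\le1/32$ and $p=\log(1/\delta)\le n$. For an absolute constant $c>0$,*
$$\Pr\{cp/n\le\bar z^2\le4p/n\}\ge2\delta.$$

*Proof.* Hoeffding's inequality gives $\Pr\{\bar z^2>4p/n\}\le2\delta^2\le\delta$. It therefore suffices to show that $\bar z^2\gtrsim p/n$ with probability at least $3\delta$.

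For $r\ge1$ we have $\|\bar z\|_r\asymp\sqrt{\min\{r,n\}/n}$ [9]. The Paley–Zygmund inequality for $|\bar z|^r$ then gives $\Pr\{|\bar z|\ge\|\bar z\|_r/2\}\ge e^{-c'r}$, with an absolute constant $c'\ge1$. If $p\ge2c'$, take $r=p/(2c')$ and note that $\sqrt\delta\ge3\delta$. If $p<2c'$, apply the same inequality to $n\bar z^2$, which gives $\Pr\{n\bar z^2\ge1/4\}\ge3/16\ge3\delta$. □
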